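# A counting proof of the convergence of alternating proximal gradient descent with multiconvex coupling terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nikolova and Tan proved that a bounded sequence generated by their Alternating Structure-Adapted Proximal gradient descent (ASAP) has finite length and converges to a critical point, provided the objective has the Kurdyka-Łojasiewicz property at one limit point. We give a short self-contained proof for any number of blocks. The steps that end near the limit point are sorted by size, and their total length is bounded by a geometric series. A triangle inequality then shows that the iterates eventually stay near that point. The proof uses no abstract convergence theorem, desingularizing function, trapping induction or analysis of the limit set.

**Keywords** Alternating minimization, Block coordinate descent, Dyadic decomposition, Finite length, Kurdyka-Łojasiewicz property, Proximal gradient descent

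## 1 Introduction

Many models in imaging and matrix factorization lead to the problem

$$\text{minimize}_x\ J(x):=\sum_{i=1}^N F_i(x_{(i)})+H(x),\qquad x=(x_{(1)},\dots,x_{(N)}), \tag{1}$$

with smooth, possibly nonconvex regularizers $F_i$ and a coupling term $H$ that is convex in each block and carries the constraints. The ASAP algorithm of Nikolova and Tan [8] visits the blocks in turn, taking a gradient step on $F_i$ and a proximal step on $H$. Their main result is the convergence of the whole sequence of iterates under the Kurdyka-Łojasiewicz (KŁ) property. It is [8, Theorem 3] for two blocks and [8, Theorem 4] for $N$ blocks. Both are contained in Theorem 1 below.

### 1.1 The general scheme of KŁ convergence proofs

Let $x^*$ be a limit point of the iterates, and write $d_k=\|x^k-x^{k-1}\|$ and $r_k=J(x^k)-J(x^*)$. The algorithm supplies two estimates,

$$\rho\, d_k^2\le r_{k-1}-r_k\qquad\text{and}\qquad \operatorname{dist}(0,\partial J(x^k))\le\beta\, d_k. \tag{2}$$

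The established route from (2) to $\sum_k d_k<\infty$ has four stages.

1. Finite termination is treated separately, so that $r_k$ and $d_k$ may be assumed positive.
2. A concave desingularizing function $\varphi$ is introduced. Its tangent inequality, the KŁ inequality and (2) at two consecutive indices give $d_{k+1}^2/d_k\le c\,(\varphi(r_k)-\varphi(r_{k+1}))$.
3. The arithmetic-geometric mean inequality converts this into the telescoping estimate $2d_{k+1}\le d_k+c\,(\varphi(r_k)-\varphi(r_{k+1}))$.
4. This estimate holds only near $x^*$. One therefore picks a starting index at which several quantities are small together, and proves by a joint induction that the length stays small and the iterates stay near $x^*$.

### 1.2 Review of related literature

This scheme is the proof of the abstract theorem of Attouch, Bolte, and Svaiter [1, Theorem 2.9]. Nikolova and Tan establish (2) and subsequential convergence using partial subdifferentials, and then invoke that theorem. The scheme is extended in [6], and stages 1–3 still underlie recent work such as [9].

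The most economical version we know is that of Lewis and Tian [7, Theorems 5.4 and 6.5]. It keeps stages 1–3. As in Bolte, Sabach, and Teboulle [4], it replaces stage 4 by a covering argument that makes the KŁ inequality uniform over the set of limit points. This requires the KŁ property at every limit point, whereas [8] assumes it at only one.

The closest precedent for our approach comes from parabolic equations. A lemma of Feireisl and Simondon [5, Lemma 7.1] says that a nonnegative $Z\in L^2(0,\infty)$ is integrable over an open set on which $(\int_t^\infty Z^2)^\alpha\le cZ(t)^2$, where $1<\alpha<2$. The statement of Lemma 1 below is its discrete counterpart. The plan of first bounding the length travelled inside a neighborhood, and only afterwards showing that the trajectory stays there, also comes from that literature.

### 1.3 Motivation and proposed proof

Stages 1–3 serve to compare each step with the next one, and this comparison can be avoided. Suppose that a step of size about $t$ ends near $x^*$. By the KŁ inequality, the objective can afterwards decrease by only $O(t^p)$, for some $p\in(1,2]$. Each further step of that size costs at least a constant times $t^2$. So there are $O(t^{p-2})$ such steps, of total length $O(t^{p-1})$, and this is summable over $t=1,\frac12,\frac14,\dots$

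This count (Lemma 1) replaces stages 1–3. It does not require the iterates to remain near $x^*$, so stage 4 reduces to a triangle inequality (Lemma 2). In addition, we read both estimates (2) from a single variational inequality, without subdifferential calculus.

The theorem and the estimates (2) for ASAP are due to Nikolova and Tan. Dyadic grouping and the crossing argument of Lemma 2 are classical devices. Our contribution is the proof assembled from them, which we have not met in the literature on descent methods.

### 1.4 Outline

Section 2 states the assumptions, section 3 proves the two lemmas, and section 4 recalls the algorithm. The theorem is proved in section 5. Section 6, which is not needed for it, shows that the same count handles the more general KŁ property of [1].

## 2 The problem and assumptions

**Notations** The space $U=U_1\times\dots\times U_N$ is a product of finite-dimensional Euclidean spaces, with $\|x\|^2=\sum_i\|x_{(i)}\|^2$. We write $\nabla_i$ for the gradient in block $i$. The function $\chi_{\mathcal D}$ equals $0$ on $\mathcal D$ and $+\infty$ elsewhere. A limit point of a sequence is the limit of a subsequence.

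**Assumption (M)**

(a) Each $F_i:U_i\to\mathbb R$ has an $L_i$-Lipschitz gradient.

(b) $H=\widetilde H+\chi_{\mathcal D}$, where $\widetilde H:U\to\mathbb R$ is differentiable and $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_N$ is a product of nonempty closed convex sets.

(c) $H$ is convex in each block when the other blocks are fixed.

**Assumption (H)** For every bounded $\mathcal B\subset U$ there is $\xi>0$ such that, for each $i$,

$$\|\nabla_i\widetilde H(x)-\nabla_i\widetilde H(x')\|\le\xi\,\|x-x'\|$$

whenever $x,x'\in\mathcal B$ agree in their first $i$ blocks.

These are the hypotheses of [8], including the decomposition of $H$ in [8, (9) and (37)].¹ We omit their lower bound on $J$, which will not be needed. For $N=2$, Assumption (H) is their one-sided condition on $y\mapsto\nabla_x\widetilde H(x,y)$.

On the closed set $\mathcal D$, the objective coincides with the differentiable function $\widetilde J(x):=\sum_iF_i(x_{(i)})+\widetilde H(x)$.

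¹ Under (H) it makes no difference whether $\widetilde H$ is assumed differentiable jointly or block by block. Move from $x$ to $x+h$ one block at a time, from the last to the first. By (H) and the mean value theorem, the increment due to block $i$ is within $\xi\|h\|^2$ of the increment obtained by moving that block alone, which is $\langle\nabla_i\widetilde H(x),h_{(i)}\rangle+o(\|h\|)$.

## 3 Preliminary facts

### 3.1 Subgradients and the KŁ property

**Definition 1.** *Let $J(x)<\infty$. We write $q\in\widehat\partial J(x)$ if*

$$J(z)\ge J(x)+\langle q,z-x\rangle+o(\|z-x\|)\quad\text{as } z\to x.$$

*We write $q\in\partial J(x)$ if there are $z^n\to x$ and $q^n\to q$ with $J(z^n)\to J(x)$ and $q^n\in\widehat\partial J(z^n)$. The point $x$ is critical if $0\in\partial J(x)$.*

Constant sequences show that $\widehat\partial J(x)\subset\partial J(x)$.

**Definition 2** ([8, Definition 7])**.** *The function $J$ has the KŁ property at $x^*$ if there are $\delta,\eta,\kappa>0$ and $\theta\in[0,1)$ such that*

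$$(J(x)-J(x^*))^\theta\le\kappa\operatorname{dist}(0,\partial J(x)) \tag{3}$$

*whenever $\|x-x^*\|<\delta$ and $0<J(x)-J(x^*)<\eta$.*

**Remark 1.** We may assume $\delta,\eta\le1$. Increasing $\theta$ then only weakens (3), so we may also assume $\theta\ge\frac12$.

### 3.2 Two facts on step lengths

**Lemma 1** (Counting)**.** *Let $d_k\ge0$ tend to zero, and let $K\subset\mathbb N$, $C>0$ and $p>1$. If*

$$\sum_{j\ge k}d_j^2\le C\,d_k^{\,p}\qquad\text{for all large }k\in K, \tag{4}$$

*then $\sum_{k\in K}d_k<\infty$.*

*Proof.* Discard finitely many indices, so that (4) and $d_k\le1$ hold on all of $K$. For $t\in\{1,\frac12,\frac14,\dots\}$ let $K_t:=\{k\in K\mid t/2<d_k\le t\}$. If $K_t$ is nonempty, apply (4) at its first element $m$:

$$\sum_{k\in K_t}d_k\ \le\ \frac2t\sum_{j\ge m}d_j^2\ \le\ 2C\,t^{p-1}. \tag{5}$$

Every $k\in K$ with $d_k\neq0$ lies in some $K_t$, and the right-hand sides form a convergent geometric series. □

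**Lemma 2** (Last entry)**.** *Let $x^*$ be a limit point of $\{x^k\}$ and let $\delta>0$. Put $d_k:=\|x^k-x^{k-1}\|$ and $K:=\{k\ge1\mid\|x^k-x^*\|<\delta\}$. If $\sum_{k\in K}d_k<\infty$, then $K$ contains all large integers.*

*Proof.* Choose $n$ with $\sum_{k\in K,\,k>n}d_k<\delta/2$, and suppose that some index greater than $n$ is not in $K$. Take a later index $m$ with $\|x^m-x^*\|<\delta/2$, and let $\ell$ be the last index before $m$ that is not in $K$. Then $\ell>n$ and $\ell+1,\dots,m\in K$, so

$$\delta\le\|x^\ell-x^*\|\le d_{\ell+1}+\dots+d_m+\|x^m-x^*\|<\delta,$$

a contradiction. □

### 3.3 Elements of differential calculus

We use three textbook inequalities (see, e.g., [2]). Let $f$ be differentiable and let $u,v$ belong to a convex set $\mathcal C$. Then

$$\langle\nabla f(u),v-u\rangle\ge0\qquad\text{if $u$ minimizes $f$ on $\mathcal C$}, \tag{6}$$

$$f(u)-f(v)\le\langle\nabla f(u),u-v\rangle\qquad\text{if $f$ is convex on $\mathcal C$}, \tag{7}$$

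$$f(u)-f(v)\le\langle\nabla f(v),u-v\rangle+\tfrac L2\|u-v\|^2\qquad\text{if $\nabla f$ is $L$-Lipschitz}. \tag{8}$$

## 4 The ASAP algorithm

**Algorithm 1** ASAP with sequential updates [8]

**Initialization:** $x^0\in\mathcal D$ and step-sizes $\tau_i>0$ with $\tau_iL_i<2$.

**General Step:** for $k=1,2,\dots$ and for $i=1,\dots,N$ in this order, let $x^k_{(i)}$ minimize over $u\in\mathcal D_i$ the function

$$\langle u,\nabla F_i(x^{k-1}_{(i)})\rangle+\widetilde H\big(x^k_{(1)},\dots,x^k_{(i-1)},u,x^{k-1}_{(i+1)},\dots,x^{k-1}_{(N)}\big)+\frac1{2\tau_i}\|u-x^{k-1}_{(i)}\|^2. \tag{9}$$

The function (9) is continuous and strongly convex on $\mathcal D_i$, so it has exactly one minimizer there. We set

$$d_k:=\|x^k-x^{k-1}\|,\qquad x^{k,i}:=\big(x^k_{(1)},\dots,x^k_{(i)},x^{k-1}_{(i+1)},\dots,x^{k-1}_{(N)}\big)\in\mathcal D.$$

Thus $x^{k,0}=x^{k-1}$ and $x^{k,N}=x^k$.

**Remark 2.** In [8] the starting point may lie outside $\mathcal D$. The first iterate then lies in $\mathcal D$, so this case reduces to ours by a shift of the index.

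## 5 Convergence analysis of ASAP

### 5.1 Decrease and subgradient estimates

**Proposition 1.** *Under Assumptions (M) and (H), the iterates of Algorithm 1 have the following properties for $k\ge1$.*

(a) *$J(x^k)+\rho\,d_k^2\le J(x^{k-1})$, where $\rho:=\min_i(1/\tau_i-L_i/2)>0$.*

(b) *There are vectors $q^k\in\widehat\partial J(x^k)$ such that, for each bounded set $\mathcal B$, some constant $\beta>0$ satisfies $\|q^k\|\le\beta d_k$ whenever $x^{k-1},x^k\in\mathcal B$.*

*Proof.* Fix $k$ and write $s:=x^k-x^{k-1}$. The gradient of (9) at its minimizer is

$$g_{(i)}:=\nabla F_i(x^{k-1}_{(i)})+\nabla_i\widetilde H(x^{k,i})+s_{(i)}/\tau_i,$$

and (6) gives

$$\langle g_{(i)},u-x^k_{(i)}\rangle\ge0\qquad\text{for all }u\in\mathcal D_i. \tag{10}$$

(a) Apply (8) to $F_i$ and (7) to block $i$ of $\widetilde H$. Adding the two inequalities yields

$$J(x^{k,i})-J(x^{k,i-1})\le\langle g_{(i)},s_{(i)}\rangle-\Big(\frac1{\tau_i}-\frac{L_i}2\Big)\|s_{(i)}\|^2.$$

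The inner product is nonpositive, by (10) with $u=x^{k-1}_{(i)}$. Now sum over $i$.

(b) Put $q^k:=\nabla\widetilde J(x^k)-g$. For $z\in\mathcal D$, (10) gives $\langle g,z-x^k\rangle\ge0$, and hence

$$J(z)-J(x^k)=\langle q^k+g,z-x^k\rangle+o(\|z-x^k\|)\ge\langle q^k,z-x^k\rangle+o(\|z-x^k\|).$$

Since $J=+\infty$ outside $\mathcal D$, this shows that $q^k\in\widehat\partial J(x^k)$. Its blocks are

$$q^k_{(i)}=\big[\nabla F_i(x^k_{(i)})-\nabla F_i(x^{k-1}_{(i)})\big]+\big[\nabla_i\widetilde H(x^k)-\nabla_i\widetilde H(x^{k,i})\big]-s_{(i)}/\tau_i.$$

Enlarge $\mathcal B$ to a product of bounded sets, so that it contains $x^{k,i}$ whenever it contains $x^{k-1}$ and $x^k$. The points $x^k$ and $x^{k,i}$ agree in their first $i$ blocks and are at most $d_k$ apart. By (H), $\|q^k_{(i)}\|\le(L_i+\xi+1/\tau_i)\,d_k$. Take $\beta:=\sum_i(L_i+\xi+1/\tau_i)$. □

### 5.2 Convergence of the iterates under the KŁ property

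**Theorem 1.** *Under Assumptions (M) and (H), every limit point $x^*$ of the iterates of Algorithm 1 is a critical point of $J$. If $J$ has the KŁ property at one limit point $x^*$, then*

(a) *$\{x^k\}$ is a Cauchy sequence with limit $x^*$;*

(b) *$\sum_{k\ge1}\|x^k-x^{k-1}\|<\infty$.*

*Proof.* The values $J(x^k)$ are nonincreasing and $J$ is continuous on the closed set $\mathcal D$. Hence $r_k:=J(x^k)-J(x^*)$ decreases to $0$. Summing Proposition 1(a) gives

$$\rho\sum_{j>k}d_j^2\le r_k, \tag{11}$$

so $d_k\to0$. Proposition 1(b), applied to the ball of radius $2$ about $x^*$, then gives

$$\|q^k\|\le\beta d_k\qquad\text{for all large $k$ with }\|x^k-x^*\|<1. \tag{12}$$

Thus $q^k\to0$ along a subsequence converging to $x^*$, and $x^*$ is critical by Definition 1.

Now assume the KŁ property at $x^*$, normalized as in Remark 1. Put $p:=1/\theta\in(1,2]$ and $K:=\{k\ge1\mid\|x^k-x^*\|<\delta\}$. For all large $k\in K$, (3) and (12) give $r_k\le(\kappa\beta d_k)^p$, an inequality that is trivial when $r_k=0$. Since also $d_k\le1$ for large $k$, (11) yields

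$$\sum_{j\ge k}d_j^2\ \le\ d_k^2+\frac{r_k}\rho\ \le\ \Big(1+\frac{(\kappa\beta)^p}\rho\Big)d_k^{\,p}\qquad\text{for all large }k\in K.$$

By Lemma 1, $\sum_{k\in K}d_k<\infty$. By Lemma 2, $K$ omits only finitely many indices. This proves (b). A sequence of finite length is Cauchy, and its limit must be its limit point $x^*$, which proves (a). □

**Remark 3.** Theorem 1 contains [8, Theorem 4], and it does not assume the iterates bounded. For $N=2$ it contains [8, Theorem 3], because the sum of the two block increments appearing there is at most $\sqrt2\,d_k$.

**Remark 4.** A subanalytic function that has a closed domain and is continuous on it has the KŁ property at each critical point [3, Theorem 3.1]. Criticality was obtained above without the KŁ property. So, as in [8], every bounded ASAP sequence converges when (M) and (H) hold and $J$ is subanalytic.

## 6 Convergence of ASAP with a general desingularizing function

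The proofs in [1, 4, 7] allow a more general inequality than (3), namely

$$\varphi'\big(J(x)-J(x^*)\big)\operatorname{dist}(0,\partial J(x))\ge1. \tag{13}$$

Here $\varphi:[0,\eta)\to[0,\infty)$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ has a continuous positive derivative on $(0,\eta)$. The count covers this case as well, so the simplification does not depend on the power form used in [8].

**Proposition 2.** *Theorem 1 remains true when (13) replaces (3) in Definition 2.*

*Proof.* Take $\delta\le1$ and define $K$ as before. Choose $n$ such that $d_k\le1$, $r_k<\eta$ and (12) hold for $k\ge n$. Form the classes $K_t$ of Lemma 1 from the indices $k\ge n$ of $K$. Let $R_t:=r_m$ if $K_t$ has first element $m$, and $R_t:=0$ if $K_t$ is empty. The first inequality in (5), together with (11), gives

$$\sum_{k\in K_t}d_k\le2t+\frac{2R_t}{\rho\,t}.$$

If $0<s<R_t$, then concavity, (12) and (13) give $\varphi'(s)\ge\varphi'(R_t)\ge1/(\beta t)$. For fixed $s\in(0,r_n)$, the numbers $1/t$ with $R_t>s$ are therefore distinct powers of two not exceeding $\beta\varphi'(s)$. Their sum is at most $2\beta\varphi'(s)$. Since $R_t\le r_n$, it follows that

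$$\sum_t\frac{R_t}t=\int_0^{r_n}\sum_{t:\,R_t>s}\frac1t\ ds\le2\beta\,\varphi(r_n).$$

Hence $\sum_{k\in K}d_k<\infty$, and Lemma 2 concludes as before. □

The argument for finite length uses only (11), (12) and the KŁ inequality at the limit point. It therefore also reproves the finite-length conclusion of the abstract theorem [1, Theorem 2.9].
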